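# When does a single trajectory determine the diffusion coefficient? A sharp threshold at a fixed frame rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle follows $dX_t=\mu(X_t)dt+\sigma dB^H_t$ and is filmed at a fixed frame rate. Briane, Kervrann and Vimond asked for an estimator of $\sigma$ that is consistent whether the motion is free, subdiffusive or superdiffusive. We determine which growth of the drift allows this. If the unknown drift is Lipschitz and bounded by a nondecreasing envelope $g(|x|)$, an estimator consistent for all $\sigma>0$ exists if and only if
$$\liminf_{x\to\infty} g(x)/\sqrt{\log x}=0 .$$
No ergodicity is assumed. Under this condition the Hurst index $H$ can be estimated too, and for $H=1/2$ only the outward part of the drift needs to be bounded. The negative half holds already for $H=1/2$, where it has a finite-sample form. Among Lipschitz drifts within a fixed percentage of a large speed $v$, telling apart two values of $\sigma$ in a fixed ratio takes $\exp\{\Theta(v^2\Delta/\sigma^2)\}$ frames, where $\Delta$ is the time between frames. The proof constructs time-independent random drifts that imitate thermal noise with exponentially small error.

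## 1 Introduction

A vesicle carried along a microtubule advances by irregular steps from one image to the next. Part of the irregularity is thermal. Part may belong to the track, whose local state changes the speed of the motor. A confined particle revisits the same places, and repetition separates the two effects. A transported particle may see each place only once. We ask whether the two effects can still be separated.

### 1.1 The problem

Briane, Kervrann and Vimond (2017) model each coordinate of a particle by a stochastic differential equation with unknown Lipschitz drift. They classify trajectories by the largest distance from the starting point, standardized by an estimate of $\sigma$. In their asymptotic scheme the time $\Delta$ between frames is fixed and the number of frames grows. In their Section 3.4 they ask for an estimator of $\sigma$ that is consistent under all three types of motion, and they show that the usual quadratic estimator is not.

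The nonparametric theory for fixed $\Delta$ rests on ergodicity. Hansen, Scheinkman and Touzi (1998) identify scalar diffusions spectrally. Gobet, Hoffmann and Reiß (2004) obtain optimal rates for reflected scalar diffusions, and Nickl (2024) treats reflected diffusions in higher dimension. For fractional noise, Panloup, Tindel and Varvenne (2020) and Haress and Richard (2023) study parametric coercive drifts under identifiability assumptions.

The drift of a transient diffusion cannot be estimated consistently (Dalalyan, 2005, Section 4.3). This does not settle the question for $\sigma$, which acts on every step. Indeed, one path of a transient random walk in a random environment can reveal the law of that environment (Adelman and Enriquez, 2004).

Two ways of confusing drift with noise are known. Rapidly oscillating potentials change the apparent diffusion coefficient (Pavliotis and Stuart, 2007), but in that limit the drift and its Lipschitz constant diverge. A drift that depends on time can simply add an independent Gaussian variable to each step, as in deconvolution with unknown noise level (Butucea and Matias, 2005). Neither applies to one fixed Lipschitz function of position.

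### 1.2 Our contribution

We show that the critical growth of the drift is $\sqrt{\log|x|}$. Below it we give strongly consistent estimators. At or above it there is no estimator consistent for all $\sigma$. In particular, there is none on the full model of Briane et al.

The main work is the lower bound. A drift that depends only on position does not know when the frames are taken, because the particle loses its phase relative to the camera. Moreover, at speed $v\asymp\sqrt{\log n}$ the imitation has to survive $n=e^{cv^2}$ frames, which is beyond every finite order of a small-noise expansion. We prove a local exchange principle with this accuracy: a change of the noise level on a short stretch of track can be compensated by a small change of a random drift, for all phases at once.

The lower bound uses the mixture method of Le Cam (1973). The construction borrows the deformation method of Moser (1965), majorant algebras of Cauchy–Kovalevskaya type (Wagschal, 1979), and the optimal truncation of analytic symbols (Boutet de Monvel and Krée, 1967; Sjöstrand, 1982).

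Section 2 describes the model. Section 3 gives the theorems and the estimators, and Section 4 states the exchange principle. All proofs are in the appendix.

## 2 Diffusion models and classes of drifts

We observe $Y_k=X_{k\Delta}$, $k=0,\dots,n$, where
$$dX_t=\mu(X_t)\,dt+\sigma\,dB^H_t,\qquad X_0=x_0\in\mathbb R. \tag{2.1}$$
Here $B^H$ is a standard fractional Brownian motion, $0<H<1$, $\sigma>0$, and $\mu$ is Lipschitz with unknown constant. The numbers $x_0$ and $\Delta>0$ are fixed.

For a nondecreasing $g:[0,\infty)\to(0,\infty)$ define
$$\mathcal L_g=\{\mu\text{ Lipschitz}:|\mu(x)|\le g(|x|)\},\qquad \mathcal L_g^+=\{\mu\text{ Lipschitz}:\operatorname{sign}(x)\mu(x)\le g(|x|)\}.$$
The larger class $\mathcal L_g^+$ allows any Lipschitz restoring force, such as $\mu(x)=-\lambda x$. To describe transport at a speed close to $v>0$, put
$$\mathcal M_{v,\delta}=\{\mu:\ \|\mu-v\|_\infty\le\delta v,\ \operatorname{Lip}(\mu)\le\delta/\Delta\}.$$

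**Remark 2.1.** The planar model of Briane et al. has two independent coordinates of the form (2.1), with common $H$ and $\sigma$. Our results carry over to it. For the positive results use one coordinate, and for the negative results draw the two drifts independently.

## 3 Estimating the diffusion coefficient from a single trajectory

### 3.1 The threshold

**Theorem 3.1.** *For every nondecreasing $g:[0,\infty)\to(0,\infty)$, the following are equivalent.*

- **(a)** $\liminf_{x\to\infty}g(x)/\sqrt{\log x}=0$.
- **(b)** *Some estimator converges almost surely to $(H,\sigma)$ for all $H\in(0,1)$, $\sigma>0$ and $\mu\in\mathcal L_g$.*
- **(c)** *For $H=1/2$, some estimator converges almost surely to $\sigma$ for all $\sigma>0$ and $\mu\in\mathcal L^+_g$.*
- **(d)** *For $H=1/2$, some estimator converges in probability to $\sigma$ for all $\sigma>0$ and $\mu\in\mathcal L_g$.*

The negative half comes from the next theorem. For a probability distribution $\Pi$ on drifts, let $\mathbb P_{\sigma,\Pi}$ be the law of $(Y_k)_{k\ge1}$ when $H=1/2$ and $\mu$ is drawn once from $\Pi$. Let $\mathbb P^n_{\sigma,\Pi}$ be its restriction to the first $n$ frames.

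**Theorem 3.2.** *Fix $\kappa>1$ and $\delta\in(0,1)$. There are $c,C>0$, depending only on $\kappa$ and $\delta$, with the following properties whenever $\sigma_1^2=\kappa\sigma_0^2$.*

*(i) For every $v>0$ there are distributions $\Pi_0,\Pi_1$ on $\mathcal M_{v,\delta}$ such that, for all $n$,*
$$\|\mathbb P^n_{\sigma_0,\Pi_0}-\mathbb P^n_{\sigma_1,\Pi_1}\|_{TV}\le Cn\exp(-c\,v^2\Delta/\sigma_0^2).$$

*(ii) If $\liminf g(x)/\sqrt{\log x}>C\sigma_0/\sqrt\Delta$, there are distributions $\Pi_0,\Pi_1$ on $\mathcal L_g$ such that $\mathbb P_{\sigma_0,\Pi_0}$ and $\mathbb P_{\sigma_1,\Pi_1}$ are not mutually singular.*

The ratio $\kappa$ is arbitrary. So if $g(x)/\sqrt{\log x}\to\infty$, no two values of $\sigma$ can be told apart consistently.

The quantity $\mathrm{Pe}=v^2\Delta/\sigma_0^2$ is the Péclet number of one frame. It fixes the length of trajectory that is needed.

**Corollary 3.3.** *Let $H=1/2$ and fix $\kappa$ and $\delta$. Let $n^*$ be the least number of frames for which some test of $\sigma_0$ against $\sigma_1$ has both error probabilities at most $1/4$, uniformly over $\mathcal M_{v,\delta}$. Then $\log n^*\asymp\mathrm{Pe}$ as $\mathrm{Pe}\to\infty$.*

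### 3.2 The estimators

Assume (a), and choose increasing $R_j\ge2^j$ with $g(R_j)=o(\sqrt{\log R_j})$. Any quantity below that is undefined for a short trajectory is given the value $1$.

**Procedure 1** (for $\mathcal L_g$ and any $H$). Put $n_j=\lfloor\sqrt{R_j}\rfloor$ and take the largest $j$ with $n_j+2\le n$. Set
$$M_l=\frac{\max_{k\le n_j}|Y_{k+l}-Y_k|}{\sqrt{2\log n_j}}\quad(l=1,2),\qquad \hat H=\log_2\frac{M_2}{M_1},\qquad\hat\sigma=M_1\Delta^{-\hat H}.$$

Under free diffusion the law of $\hat\sigma/\sigma$ does not depend on $\sigma$, which is the other property that Briane et al. require.

**Procedure 2** (for $\mathcal L_g^+$ and $H=1/2$).

1. *Returns.* Let $t_1<t_2<\cdots$ be the frames with $|Y_k|\le1$, and let $N(n)$ be their number up to $n$. Let $N$ be the largest power of two not exceeding $N(n)/2$. With $f(x)=(1-|x|)_+$, put
$$D_N=\frac2\Delta\sum_{1\le r\le\log\log N}\frac1{rN}\sum_{k=1}^Nf(Y_{t_k})\sum_{i=0}^r(-1)^i\binom ri f(Y_{t_k+i}).$$
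2. *Escapes.* Let $\tau_j$ be the first frame with $|Y_k|\ge R_j/2$. If $Y_{\tau_j}<0$, replace $Y$ by $-Y$ in this step. Put $\ell_j=(\log R_j)^{3/4}g(R_j)^{-1/2}$. For $1\le i\le R_j/(16\ell_j)$, let $k_i$ be the first frame with $Y_k\ge2i\ell_j$. Set
$$G_j=\max\{Y_{k_i+1}-Y_{k_i}:k_i<\tau_j\}\big/\sqrt{2\Delta\log R_j}.$$
3. *Choice.* Take the largest $j$ with $\tau_j\le n$. Return $G_j$ if $N(n)<j$, and $\sqrt{(D_N)_+}$ otherwise.

## 4 Exchanging thermal noise for disorder

In this section the unit of time is one frame and the typical speed is one. Let $\varepsilon>0$ be small. A *medium* is a pair of functions $(\rho,a)$ on $\mathbb R$. It defines the diffusion with generator
$$\varepsilon a\,\partial_x^2+m\,\partial_x,\qquad m=\frac{1+\varepsilon(a\rho)'}{\rho}. \tag{4.1}$$
The function $\rho$ is the mean time spent per unit length.

For a closed set $\Omega\subset\mathbb R$, define the norms
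$$\|f\|_{F_\Omega}=\operatorname*{ess\,sup}_x\,e^{\operatorname{dist}(x,\Omega)/(2\kappa\varepsilon)}(|f|+|f'|),\qquad\|f\|_{E_\Omega}=\|f\|_{F_\Omega}+\|\varepsilon f'\|_{F_\Omega}.$$
Write $F$ and $E$ when $\Omega=\mathbb R$. Both are Banach algebras, in which $F_\Omega$ and $E_\Omega$ are ideals.

Fix $A>0$. A medium is *admissible* if $1\le a\le\kappa$, $\|a\|_{C^2}\le A$ and $\|\rho-1\|_E\le\delta_*$. The small constant $\delta_*=\delta_*(\kappa,A)$ is given by Lemma A.1.

Let $I=[-0.07,0.07]$. Fix smooth functions $\varphi_1,\varphi_2,\varphi_3$ of integral one, supported in $[-0.09,-0.08]$, $I$ and $[0.08,0.09]$ respectively.

**Proposition 1.** *For every $\delta'\in(0,\delta_*/4]$ there are $\eta,\delta_0,\varepsilon_0,c,C>0$, depending only on $\kappa,A,\delta'$, such that the following holds for $\varepsilon<\varepsilon_0$.*

*Let $U$ have the law $\mathcal N(0,(\varepsilon/\eta)\mathbf I_3)$ conditioned on $|U|\le\delta_0$. Let $(\rho_*,a_0)$ and $(\rho_*,a_1)$ be admissible, with $a_0=a_1$ outside $I$. There is a real function $\omega_U$, supported in $[-0.09,0.09]$ and depending continuously on $(U,\rho_*)$, with these properties.*

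1. *Both $\sum U_i\varphi_i$ and $\omega_U$ have $E$-norm at most $\delta'$.*
2. *Let $P_0$ and $P_1$ be the one-frame transition densities of the media*
$$\Big(\rho_*+\sum U_i\varphi_i,\ a_0\Big)\qquad\text{and}\qquad\Big(\rho_*+\sum U_i\varphi_i+\omega_U,\ a_1\Big).$$
*If $x_-\in[-2,-0.2]$, $x_+\in[0.2,2]$ and $x_-+\frac12\le x\le x_+-\frac12$, then*
$$\big|\mathbb E[P_0(x_-,x)P_0(x,x_+)]-\mathbb E[P_1(x_-,x)P_1(x,x_+)]\big|\le Ce^{-c/\varepsilon}. \tag{4.2}$$
3. *The bound (4.2) persists, with the same $\omega_U$, if $\rho_*$ and the common value of $a_0,a_1$ are altered outside $[-0.1,0.1]$. The alteration must preserve admissibility and must not depend on $U$.*

The modified stretch is much shorter than one step, so a single frame $x$ near it is all that matters. The variable $U_2$ absorbs the change in the total crossing time. The variables $U_1$ and $U_3$ absorb the change in how that time is divided before and after the frame.

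## 5 Discussion

At a fixed frame rate, what prevents the measurement of $\sigma$ for Brownian noise is fast outward transport. Confinement, null recurrence and slow escape are all harmless. With a bounded speed $\sigma$ can be measured in principle, but the worst-case number of frames is exponential in the Péclet number. A diffusion coefficient fitted to one short, fast track therefore relies on an assumption about the homogeneity of that track. The classification of the motion is not affected, since the models that we confuse are all superdiffusive.

We have not determined the best constants in Theorem 3.2, or the optimal rate of estimation below the threshold. The lower bound uses the Markov property. It applies to the model with unknown $H$, but we do not prove it for a known $H\ne1/2$.

## Appendix A. Proofs

The constants $c,C$ may change from line to line. They never depend on $\varepsilon$.

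### A.1 The resolvent of a medium

Put $w=m/a$, and consider the Riccati equations
$$\varepsilon y'=wy-1+zy^2/a,\qquad\varepsilon q'=-wq-q^2+z/a. \tag{A.1}$$

**Lemma A.1.** *There are $\delta_*,z_0>0$ such that the following holds for small $\varepsilon$. Let $1\le a\le\kappa$ and $\|a\|_{C^2}\le A$. For complex $\rho$ and $z$ with $\|\rho-1\|_E<2\delta_*$ and $|z|<z_0$, the equations (A.1) have solutions $y_z,q_z\in E$, holomorphic in $(\rho,z)$, with*
$$\|y_z-a\rho\|_E+\|q_z\|_E\le C|z|.$$
*If $\rho-\tilde\rho\in E_\Omega$ and $a=\tilde a$ outside $\Omega$, the solutions for the two media differ by at most $C(1+\|\rho-\tilde\rho\|_{E_\Omega})$ in $E_\Omega$.*

*Proof.* The inverses of $\varepsilon\partial_x\pm1/a$ on bounded functions have kernels dominated by $\varepsilon^{-1}e^{-|x-x'|/(\kappa\varepsilon)}$. Differentiating the equation once shows that they map $F_\Omega$ boundedly into $E_\Omega$, uniformly in $\varepsilon$ and $\Omega$. Also $\|w-1/a\|_F\le C(\delta_*+\varepsilon)$.

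By (4.1), $a\rho$ solves the first equation at $z=0$. With $y=a\rho+\bar y$, the equations become
$$(\varepsilon\partial_x-1/a)\bar y=(w-1/a)\bar y+z(a\rho+\bar y)^2/a,$$
$$(\varepsilon\partial_x+1/a)q=-(w-1/a)q-q^2+z/a .$$
The contraction principle in $E$ gives the first assertion.

The difference of two solutions solves a linear equation with the same left-hand side. Its coefficient is small in $F$, and its source has $F_\Omega$-norm at most $C(1+\|\rho-\tilde\rho\|_{E_\Omega})$. The Neumann series converges in both $E$ and $E_\Omega$, which gives the second assertion. ∎

Being bounded and pointwise holomorphic, these differences are holomorphic with values in $E_\Omega$. Decrease $z_0$ so that $\|y_zq_{z'}\|_E\le1/2$, and put $p_z=y_z/a$. Note that $p_0=\rho$ whatever $a$ is. From (A.1),
$$\varepsilon\partial_x\log(1+y_zq_{z'})=zp_z-q_{z'}+\frac{(z'-z)p_z}{1+y_zq_{z'}}. \tag{A.2}$$

Let $R_\lambda(x_-,x)$ be the Laplace transform in time of the transition density.

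**Lemma A.2.** *Consider a real medium as in Lemma A.1. Let $x_-\le x$ and $z=\varepsilon\lambda$. If $\operatorname{Re}z\ge0$ and $|z|<z_0$, then*
$$R_\lambda(x_-,x)=\frac{p_z(x)}{1+(y_zq_z)(x_-)}\exp\Big(-\lambda\int_{x_-}^xp_z\Big). \tag{A.3}$$
*For imaginary $\lambda$ we have $|R_\lambda|\le\rho(x)$. For every $\xi_0>0$ there is $c>0$ such that, for imaginary $z$ with $|z|\ge\xi_0$,*
$$|R_\lambda(x_-,x)|\le\rho(x)\exp\{-c(x-x_-)|z|^{1/2}/\varepsilon\}. \tag{A.4}$$

*Proof.* Take $z>0$ small. Let $f$ be the right side of (A.3) for $x\ge x_-$. Extend it continuously to the left by a multiple of $a^{-1}\exp(\varepsilon^{-1}\int(w+q_z))$. By (A.1), the flux $mf-\varepsilon(af)'$ equals $f/p_z$ on the right and $-aq_zf$ on the left. Its derivative is $-\lambda f$ on both sides, and it jumps by one at $x_-$. So $f$ is the integrable solution of the forward resolvent equation. Analytic continuation gives (A.3), and $\lambda=0$ gives $|R_\lambda|\le R_0=\rho(x)$.

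Now let $z=i\xi$, and by symmetry take $\xi\ge\xi_0$. We find a solution $q$ of (A.1) on $\mathbb R$ with $\operatorname{Re}q\ge c\sqrt\xi$. A forward-invariant compact region contains such a global solution: start at $-n$ and pass to a limit.

Suppose first that $\xi\le\xi_1$. The region $\{\operatorname{Re}q\ge0,\ \operatorname{Im}q\ge0,\ |q|\le C\xi\}$ is forward invariant, because
$$\varepsilon(\operatorname{Im}q)'=\xi/a-(w+2\operatorname{Re}q)\operatorname{Im}q,\qquad \varepsilon(\operatorname{Re}q)'=(\operatorname{Im}q)^2-(w+\operatorname{Re}q)\operatorname{Re}q,$$
and $\varepsilon|q|'\le-w|q|+\xi$ there. For a global solution in this region, the first equation bounds $\operatorname{Im}q$ from below. The second then bounds $\operatorname{Re}q$ from below.

For $\xi\ge\xi_1$, put $k=\sqrt{z/a}$ and $e=q-k$. Then
$$\varepsilon e'=-(w+2k+e)e-wk-\varepsilon k'.$$
Since $\operatorname{Re}k\ge c\sqrt\xi$ and $|wk+\varepsilon k'|\le C\sqrt\xi$, a disc $|e|\le C_1$ is invariant when $C_1$ and then $\xi_1$ are large.

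Let $T$ be the hitting time of $x$ from $x_-$. Optional stopping gives $\mathbb Ee^{-\lambda T}=\exp(-\varepsilon^{-1}\int_{x_-}^xq)$. Since $R_\lambda(x_-,x)=\mathbb Ee^{-\lambda T}R_\lambda(x,x)$, (A.4) follows. ∎

### A.2 Proof of Proposition 1

**Step 1: the quantity to be matched.** Let $\eta\le z_0/4$, to be fixed later. Put
$$h_0=\varepsilon/\eta,\qquad z=\eta\zeta,\qquad\lambda=z/\varepsilon=\zeta/h_0,$$
and likewise for $z',\zeta',\lambda'$. A star refers to the medium $(\rho_*,a_0)$. For a localized perturbation of that medium, define
$$\Sigma=-\zeta\int_{-\infty}^x(p_z-p_z^*)-\zeta'\int_x^\infty(p_{z'}-p_{z'}^*)+h_0L,\qquad L=\log\frac{1+y_zq_{z'}}{1+y_{z'}q_{z'}},$$
$$J=e^{\Sigma/h_0},\qquad Q=\frac{p_zJ}{1+y_zq_{z'}}.$$
By (A.2),
$$(\partial_x-\lambda p_z^*+\lambda'p_{z'}^*)J=(\lambda'-\lambda)Q. \tag{A.5}$$
By (A.3), $Q$ is the part of $R_\lambda(x_-,x)R_{\lambda'}(x,x_+)$ that feels the perturbation. We shall match $\mathbb EJ$ between the two media.

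**Step 2: the structure of the exponent.** Put $E^1=\{f\in E:f'\in E\}$ and $E^1_I=\{f\in E_I:f'\in E_I\}$. Let $\mathcal X$ and $\mathcal X_I$ be the spaces of power series in $(\zeta,\zeta')$ with absolutely summable coefficients in $E^1$ and $E_I^1$. Let $\mathcal K$ be the space of scalar series $k=\sum_{n\ge1}k_n\zeta^n$, with norm $\sum n|k_n|$.

Put $\beta(x)=\int_{-\infty}^x\varphi_2$ and $k^\sharp=\beta k(\zeta)+(1-\beta)k(\zeta')$. Define
$$\mathcal Y=\{k^\sharp+(\zeta-\zeta')V:\ k\in\mathcal K,\ V\in\mathcal X_I\},$$
with norm $\|k\|+\|V\|$. Setting $\zeta=\zeta'$ shows that the decomposition is unique. We have
$$k^\sharp l^\sharp=(kl)^\sharp-\beta(1-\beta)\,(k(\zeta)-k(\zeta'))\,(l(\zeta)-l(\zeta')). \tag{A.6}$$
The norm of $\mathcal K$ controls divided differences, so multiplication $\mathcal Y\times\mathcal Y\to\mathcal Y$ is bounded. So is multiplication $(\zeta-\zeta')\mathcal X_I\times\mathcal X\to\mathcal Y$.

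Put $\mathcal Tf=\zeta\int_{-\infty}^xf+\zeta'\int_x^\infty f$. Every $f\in E_I$ can be written as $b\varphi_2+e'$, where $b=\int f$ and $e\in E^1_I$ depend boundedly on $f$. Then
$$\mathcal Tf=b\,\zeta^\sharp+(\zeta-\zeta')e\in\mathcal Y. \tag{A.7}$$

For small $u\in\mathbb C^3$ and $\psi\in E_I$, put $\rho=\rho_*+u_1\varphi_1+u_3\varphi_3+\psi$ and
$$S=-\tfrac12\sum u_i^2+(1-s)\Sigma_{(\rho,a_0)}+s\Sigma_{(\rho,a_1)}.$$
We claim that
$$S=-\tfrac12\sum u_i^2-\mathcal T(\rho-\rho_*)+N_0(u_1,u_3)+N(u_1,u_3,s,\psi). \tag{A.8}$$
Here $N_0$ takes values in $\mathcal X$, while $N$ takes values in $\mathcal Y$ and is affine in $s$. Both are holomorphic on a fixed ball, with norm at most $C\eta$ for bounded $s$. The constant does not depend on $\eta$.

To see this, let $N_0$ be the remainder in (A.8) at $s=0$, $\psi=0$. Compare $p_z$ for $(\rho,a_i)$ and for $(\rho-\psi,a_0)$. By Lemma A.1 the difference is $\psi+zf(z)$, with $f$ bounded and holomorphic in $E_I$. Write $\zeta^2f(\eta\zeta)=k(\zeta)\varphi_2+\partial_xe(\zeta)$. The contribution of $f$ to $\Sigma$ is
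$$-\eta\,[\,k^\sharp+e(\zeta)-e(\zeta')\,].$$
This is $O(\eta)$ in $\mathcal Y$, because $k$ and $e$ are bounded and holomorphic for $|\zeta|<4$.

Next, (A.2) shows that $\varepsilon L$ is bounded in $E^1$, and that its change between the two media is bounded in $E^1_I$. It vanishes when $z=z'$ and when $z'=0$. Hence $h_0L$ is $\eta\zeta'(\zeta-\zeta')$ times a bounded element of $\mathcal X$, and its change is $O(\eta)$ in $\mathcal Y$. The integrals in $N_0$ are bounded by Lemma A.1 with $\Omega=[-0.09,0.09]$. This proves the claim.

**Step 3: a formal solution.** Let $h$ be an indeterminate, distinct for now from the number $h_0$. Write $\partial_i=\partial/\partial u_i$. We seek a formal series $Z=(\theta,k,V_1,V_3)$ in $(u,s,h)$, with coefficients in $E_I\times\mathcal K\times\mathcal X_I^2$. Put
$$\Theta=\int_0^s\theta,\qquad\psi=u_2\varphi_2+\Theta,$$
$$W_1=(\zeta-\zeta')V_1,\qquad W_2=k^\sharp,\qquad W_3=(\zeta-\zeta')V_3 .$$
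With this $\psi$ substituted in $S$, and with total derivatives, the equation to be solved is
$$\partial_sS-\sum_{i=1}^3(W_i\partial_iS+h\,\partial_iW_i)=(\mathcal T\varphi_1-\zeta)W_1+(\mathcal T\varphi_3-\zeta')W_3. \tag{A.9}$$
By (A.8), it reads $\Lambda Z+\mathcal R(Z)=0$, where
$$\Lambda Z=-\mathcal T\theta+\zeta W_1+\zeta^\sharp W_2+\zeta'W_3,$$
$$\mathcal R(Z)=\partial_sN+\sum_i\Big[(u_i-h\partial_i)W_i+W_i\,\mathcal T\partial_i\Theta-W_i\,\partial_i(N_0+N)\Big].$$
Every term has coefficients in $\mathcal Y$. For $i=2$ this uses $\partial_2N_0=0$.

The operator $\Lambda$ has a bounded right inverse $\Lambda^{-1}$. Indeed, let $l^\sharp+(\zeta-\zeta')V$ be given. Write $l=-b\zeta+\zeta k$ with $k\in\mathcal K$. By sorting monomials, write
$$V+\beta(1-\beta)(k(\zeta)-k(\zeta'))=-e+\zeta V_1+\zeta'V_3,\qquad e\in E_I^1 .$$
Take $\theta=b\varphi_2+e'$. By (A.6) and (A.7), $\Lambda Z$ is the given element.

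For $r>0$, give formal series the norm
$$\Big\|\sum f_{\alpha jl}u^\alpha s^jh^l\Big\|=\sum\|f_{\alpha jl}\|\;r^{|\alpha|}\,6^j\,r^{2l}\,\frac{|\alpha|!\,j!}{(|\alpha|+j+l)!}.$$
The weights are submultiplicative, by Vandermonde's identity. So bounded multilinear maps extend to these series, and holomorphic maps can be applied to series of small norm. Checking on monomials gives the operator bounds
$$\|u_i\|\le r,\qquad\|h\partial_i\|\le r,\qquad\Big\|\int_0^s\Big\|\le6,\qquad\Big\|\partial_i\int_0^s\Big\|\le 6/r .$$
It follows that $\|\mathcal R(0)\|\le C\eta$, and that $\mathcal R$ has Lipschitz constant at most $C(r+\eta/r)$ on the ball $\|Z\|\le r^2$.

Fix $r$ small, and then $\eta$ much smaller than $r^2$ and $\delta'$. The map $Z\mapsto-\Lambda^{-1}\mathcal R(Z)$ is a contraction of that ball. Its fixed point solves (A.9). It has real coefficients, depends continuously on $\rho_*$, and satisfies $\|Z\|\le C\eta$.

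**Step 4: truncation.** Let $M=\lfloor r^2/(6h_0)\rfloor$, and discard from $Z$ all powers of $h$ above $M$. For $l\le M$,
$$\frac{(|\alpha|+j+l)!}{|\alpha|!\,j!}\le3^{|\alpha|+j+l}M^l .$$
So the truncated series is holomorphic and bounded by $C\eta$ for $|u_i|<r/3$, $|s|<2$ and $|h|<r^2/(3M)$. Use it to define $\Theta$, $S$ and $W_i$ as functions.

For $|u_i|\le r/6$ and $0\le s\le1$, the difference of the two sides of (A.9) is bounded in $\mathcal X$, by Cauchy's estimates. It vanishes to order $M+1$ at $h=0$. By the Schwarz lemma it is $O(2^{-M})$ at $h=h_0$.

The right side of (A.9) vanishes for $|x|\le0.08$, and $V_1,V_3\in\mathcal X_I$. It is therefore $O(e^{-c/\varepsilon})$. Hence, at $h=h_0$,
$$\partial_se^{S/h_0}=\sum_i\partial_i\big(W_ie^{S/h_0}\big)+O(e^{-c/\varepsilon})\,e^{S/h_0},$$
with the error measured in $C^1$ with respect to $x$.

Choose $\delta_0\le r/6$ so that $\|\sum u_i\varphi_i\|_E\le\delta'$ for $|u|\le\delta_0$. Integrate over real $|u|\le\delta_0$ and $0\le s\le1$, and apply the divergence theorem. For $|\zeta|,|\zeta'|\le2\zeta_0\le1$ we have
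$$|e^{S/h_0}|\le e^{(-|u|^2/2+C\zeta_0)/h_0}.$$
Let $J_0,J_1$ and $Q_0,Q_1$ belong to the media at $s=0$ and $s=1$. We obtain
$$\|\mathbb EJ_1-\mathbb EJ_0\|_{C^1}\le C\varepsilon^{-C}e^{C\zeta_0/h_0}\big(e^{-c/\varepsilon}+e^{-\delta_0^2/(2h_0)}\big).$$
Apply (A.5) for $|\zeta|\le\zeta_0$ and $|\zeta'|=2\zeta_0$, and then the maximum principle in $\zeta'$. This gives
$$|\mathbb EQ_1-\mathbb EQ_0|\le C_{\zeta_0}\,e^{-c/\varepsilon+C\zeta_0/h_0},\qquad|\zeta|,|\zeta'|\le\zeta_0. \tag{A.10}$$
The constants in the exponent do not depend on $\zeta_0$.

Define $\omega_u$ by multiplying $\Theta|_{s=1}$ by a smooth cutoff that equals one on $[-0.08,0.08]$ and is supported in $[-0.09,0.09]$. This changes it by $O(e^{-c/\varepsilon})$ in $E$. Also $\|\omega_u\|_E\le C\eta\le\delta'$, which proves property 1.

**Step 5: back to transition densities.** Let $\lambda,\lambda'$ be imaginary, with modulus at most $\zeta_0/h_0$. We claim that, for either medium $i=0,1$ of the proposition, altered or not,
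$$R_\lambda(x_-,x)R_{\lambda'}(x,x_+)=\gamma\,Q_i\,(1+O(e^{-c/\varepsilon})). \tag{A.11}$$
Here $\gamma$ depends on neither $U$ nor $i$, and $|\gamma|\le Ce^{C\zeta_0/h_0}$.

Without alteration, this follows from (A.3) and Lemma A.1. The cutoff has an exponentially small effect. So has the perturbation at $x_\pm$ and beyond.

With an alteration, note that every point is at distance at least $0.005$ from the support of either the perturbation or the alteration. By Lemma A.1, their effects on $p_z$, $\log p_z$ and $\log(1+y_zq_z)$ are therefore additive up to $O(e^{-c/\varepsilon})$. So the alteration only changes $\gamma$. This proves (A.11).

Now fix $\zeta_0$ small. The resolvents are bounded, so (A.10) and (A.11) show that the expected products of resolvents differ by $O(e^{-c/\varepsilon})$ on this range of $\lambda,\lambda'$. Fourier inversion gives
$$P(x_-,x)P(x,x_+)=\frac1{4\pi^2}\iint e^{i(\nu+\nu')}R_{i\nu}(x_-,x)R_{i\nu'}(x,x_+)\,d\nu\,d\nu'.$$
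The square $|\nu|,|\nu'|\le\zeta_0/h_0$ has area $O(\varepsilon^{-2})$. Its complement contributes $O(e^{-c/\varepsilon})$, by (A.4) with $\xi_0=\eta\zeta_0$. This proves properties 2 and 3. ∎

### A.3 Proof of Theorem 3.2

Rescale time so that $\Delta=1$.

**An intermediate model.** Let $v(x)$ be a nondecreasing $C^2$ speed profile. Assume that $\sup(|v'|+|vv''|)$ is small and $\inf v/\sigma_0$ is large, in terms of $\kappa$ and $\delta$. Start the particle at a point $x_*$, and put $t(x)=\int_{x_*}^x1/v$.

For $j\ge20$, define the centre $x_j$ of cell $j$ by $t(x_j)=j/10$. Put $v_j=v(x_j)$ and $\varepsilon_j=\sigma_0^2/(2v_j^2)$. Take a smooth $\chi\ge0$, supported in $(-2/3,2/3)$, whose integer translates sum to one. Put $\chi_j(x)=\chi(10t(x)-j)$.

A pair $(\varrho,a)$ defines a diffusion with squared noise coefficient $\sigma_0^2a$ and drift
$$\mu=\frac{1+\frac12\sigma_0^2(a\varrho)'}{\varrho}.$$
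In the local coordinate $(x-x_j)/v_j$, this is the medium $(v_j\varrho,a)$ of (4.1), with $\varepsilon=\varepsilon_j$.

The intermediate model is
$$\varrho=\frac1v+\sum_{j\ge20}\frac1{v_j}\sum_{i=1}^3U_{j,i}\,\varphi_i\Big(\frac{x-x_j}{v_j}\Big),\qquad a=1+(\kappa-1)\sum_{j\ge20\text{ even}}\chi_j .$$
The $U_j$ are independent, and distributed as in Proposition 1 with $\varepsilon=\varepsilon_j$.

We derive two models from it.

- **Model 0.** Condition on the odd $U_j$. In each even cell, subtract $(\kappa-1)\chi_j$ from $a$ and add the correction of Proposition 1 to $v_j\varrho$. The result has $a\equiv1$.
- **Model 1.** Condition on the even $U_j$. In each odd cell, add $(\kappa-1)\chi_j$ to $a$ and add the correction to $v_j\varrho$. The result has $a=\kappa$ wherever $t(x)\ge2$.

In each cell the reference function $\rho_*$ is built from $1/v$ and the cells of the other parity. To apply the proposition, we keep the medium on $[-5,5]$ in the local coordinate and cut it off smoothly to $(1,1)$ outside. The bound $A$ depends only on $\kappa$.

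Choose $\delta'$ small. Then all these local media are admissible, and throughout the construction
$$|\mu/v-1|\le\min(\delta,0.005),\qquad\operatorname{Lip}(\mu)\le\delta .$$
In the local coordinate, $\chi_j$ is supported in $I$, and the other cells of the same parity lie outside $[-0.1,0.1]$.

**The cost of changing one cell.** Change the cells one at a time. When changing cell $j$, condition on all the other $U$'s and use the local coordinate.

Let $k$ be the first frame after the particle hits $-1.5$. By the exponential martingale inequality, the following hold except with probability $Ce^{-c/\varepsilon_j}$.

- Until frame $k$ the path stays below $-0.4$, and $Y_k\ge-1.6$.
- The next two steps have lengths in $[0.9,1.1]$, and the path stays in $[-5,5]$ during them.
- From $Y_{k+2}\ge0.2$, the path never returns to $0.1$.

For the last point, the local drift is at least $1/2$ on the right half-line, so $\exp(-X_t/(2\kappa\varepsilon_j))$ is a supermartingale there.

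Up to this error, the observed sequence consists of three pieces. The past up to $Y_k$, and the future given $Y_{k+2}$, have laws that do not depend on cell $j$. After averaging over $U_j$, the middle piece has the density that appears in (4.2). By properties 2 and 3 of Proposition 1, changing cell $j$ moves the law of the entire sequence by at most $Ce^{-c/\varepsilon_j}$ in total variation.

Any finite number of frames is affected by very distant cells with vanishing probability. So the laws of the sequences in Models 0 and 1 differ by at most
$$C\sum_{j\ge20}e^{-c/\varepsilon_j}. \tag{A.12}$$

**Removing the initial stretch.** After frame 3 the particle stays in $\{t(x)\ge2\}$, except with probability $Ce^{-c/\varepsilon_{20}}$. Up to this error, $(Y_{3+k})_{k\ge0}$ in Model $i$ is therefore a sampled solution of (2.1) with constant coefficient $\sigma_i$. Its drift $\mu$ and starting point $Y_3$ are random, and independent of the subsequent noise.

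**Proof of (i).** We may assume that $v/\sigma_0$ is large, since otherwise the bound is trivial for large $C$. Take a constant profile $v$. Except with probability $Cne^{-c/\varepsilon}$, only $O(n)$ cells are reached in $n+3$ frames. So (A.12) can be replaced by $Cne^{-c/\varepsilon}$ for these frames, where $\varepsilon=\sigma_0^2/(2v^2)$.

Let $\Pi_i$ be the law of the translated drift $\mu(\cdot+Y_3-x_0)$ in Model $i$. The class $\mathcal M_{v,\delta}$ is invariant under translation, so (i) follows.

**Proof of (ii).** Take $x_*$ large and $v(x)=b\sqrt{\log x}$ for $x\ge x_*/2$, flattened smoothly to a constant on the left. Choose $b$ to be a large enough multiple of $\sigma_0$ that $e^{-c/\varepsilon_j}\le x_j^{-2}$. With $C$ large in the hypothesis, $g(x)\ge2b\sqrt{\log x}$ eventually.

Since $x_j\ge x_*+jv(x_*)/10$, the bound (A.12) tends to zero as $x_*\to\infty$. Change each drift on $(-\infty,x_*]$ so that it vanishes to the left of $x_*-1$ and is linear on $[x_*-1,x_*]$. It then belongs to $\mathcal L_g$, and the paths that stay in $\{t(x)\ge2\}$ are unaffected. We obtain two mixtures, with random starting points, at distance less than one.

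For each drift the transition density is strictly positive. So the law of $(Y_k)_{k\ge1}$ from any starting point is equivalent to its law from $x_0$. Replacing the random starting points by $x_0$ therefore replaces each mixture by an equivalent measure. The resulting measures are not mutually singular. ∎

### A.4 Proof of Theorem 3.1

Clearly each of (b) and (c) implies (d).

**(d) implies (a).** Suppose that (a) fails. Apply Theorem 3.2(ii) with $\kappa=4$ and $\sigma_0$ small. By dominated convergence, an estimator as in (d) converges in probability to $\sigma_i$ under $\mathbb P_{\sigma_i,\Pi_i}$. Along a subsequence it converges almost surely under both. The two measures are then singular, a contradiction.

**(a) implies (b).** Until $|X|$ reaches $R_j$,
$$|X_t|\le|x_0|+g(R_j)t+\sigma|B^H_t| .$$
Also $B^H_t=o(t)$ almost surely. So for large $j$ the path stays in $[-R_j,R_j]$ during the first $n_j+2$ frames. The drift then contributes $o(\sqrt{\log n_j})$ to every increment in Procedure 1.

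For a stationary standard Gaussian sequence whose correlations tend to zero, the maximum of the first $n$ terms, divided by $\sqrt{2\log n}$, tends to one almost surely (Pickands, 1967). Apply this to the increments of $\pm B^H$. It gives $M_l\to\sigma(l\Delta)^H$, and (b) follows.

**(a) implies (c).** Rescale time so that $\Delta=1$, and write $B=B^{1/2}$ and $K=[-1,1]$. The sampled sequence is almost surely unbounded, so the index $j$ of step 3 tends to infinity.

*Returns.* If the diffusion is transient, $N(n)$ stays bounded, and $D_N$ is used for only finitely many $n$.

Suppose that it is recurrent. After each visit to $0$ it stays in $K$ for one unit of time with a fixed positive probability, so $N(n)\to\infty$. The transition operator $P$ is self-adjoint for $\pi(dx)=\exp(2\sigma^{-2}\int_0^x\mu)\,dx$, with $0\le P\le1$. By the spectral theorem,
$$\sum_{r\ge1}\frac1r\langle f,(1-P)^rf\rangle_\pi=\frac{\sigma^2}2\int f'^2\,d\pi=\frac{\sigma^2}2\pi(K).$$

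The transition density is bounded below on $K\times K$. So the chain $(Y_{t_k},t_k-t_{k-1})$ satisfies Doeblin's condition. Its first coordinate has invariant law $\pi(\cdot\mid K)$.

The $(r,k)$ summand of $D_N$ is bounded by $2^r$, and depends on $r+1$ consecutive states of this chain. Its average over $k$ therefore estimates $\langle f,(1-P)^rf\rangle_\pi/\pi(K)$ with mean square error at most $Cr4^r/N$. By Borel–Cantelli along powers of two, $D_N\to\sigma^2$ almost surely.

*Escapes.* By symmetry and Borel–Cantelli, it remains to show that, for every small $\delta>0$, the probabilities
$$\mathbb P\big(Y_{\tau_j}>0,\ N(\tau_j)<j,\ |G_j-\sigma|>C\delta\big) \tag{A.13}$$
are summable in $j$. Write $R=R_j$ and $\ell=\ell_j$. Then $\ell/\sqrt{\log R}\to\infty$ and $\ell g(R)/\log R\to0$. There are two cases.

*Case 1: $\int_0^x\mu<-R$ for all $x\in[R/4,R/2]$.* By the scale function, the probability of reaching $R/2$ before $0$ from $1$, or from a fixed $x_0>0$, is at most $Ce^{-2R/\sigma^2}$. Each passage from $0$ to $1$ contains a frame in $K$ with conditional probability bounded below. So the expected number of attempts before the $j$-th such frame is $O(j)$. Thus (A.13) is at most $Cje^{-2R/\sigma^2}$.

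*Case 2: $\int_0^x\mu\ge-R$ for some $x\in[R/4,R/2]$.* Since $\mu\le g(R)$ on $[0,R]$, we get $\int_0^{R/4}|\mu|\le R(g(R)+1)$.

Call the window $[(2i-1)\ell,(2i+1)\ell]$ *good* if $|\mu|\le\delta\sqrt{\log R}$ on it. As $\mu$ is Lipschitz, every other window contributes at least $c\log R$ to this integral. So all but $o(R/\ell)$ of the windows are good.

Let $T_i$ be the hitting time of $(2i+\frac12)\ell$. Except with probability $O(R^{-\delta})$, the oscillation of $B$ is at most $(1+\delta)\sqrt{2\log R}$ on each interval $[T_i,T_i+1]$ and $[k_i,k_i+1]$ whose starting time is finite. Work on this event and on $\{Y_{\tau_j}>0\}$.

The bound on the outward drift gives $G_j\le\sigma(1+\delta)+o(1)$.

For a good window, the first frame after $T_i$ lies above $2i\ell$. Hence $Y_{k_i}\in[2i\ell,(2i+\frac34)\ell]$, and the next step stays in the window. So the good $k_i$ are distinct and smaller than $\tau_j$, and
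$$Y_{k_i+1}-Y_{k_i}\ge\sigma(B_{k_i+1}-B_{k_i})-\delta\sqrt{\log R}.$$
Given the past, each of these Brownian increments exceeds $(1-\delta)\sqrt{2\log R}$ with probability at least $R^{-1+\delta}$. The probability that none does is at most $\exp(-cR^\delta/\ell)$.

Since $R_j\ge2^j$, all these bounds are summable. ∎

### A.5 Proof of Corollary 3.3

A test with both errors at most $1/4$ forces the distance in Theorem 3.2(i) to be at least $1/2$. Hence $n^*\ge e^{c\,\mathrm{Pe}}/(2C)$.

Conversely, consider the statistic
$$\max_{k<n}|Y_{k+1}-Y_k|\big/\sqrt{2\Delta\log n}.$$
Since $|\mu|\le2v$, it differs from the same statistic for $\sigma B$ by at most $\sigma_0\sqrt{2\,\mathrm{Pe}/\log n}$. The latter statistic, divided by $\sigma$, has a law that depends only on $n$ and converges to one in probability. Comparing with $(\sigma_0+\sigma_1)/2$ gives the required test once $\log n\ge C(1+\mathrm{Pe})$. ∎
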